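# Biased Inputs to the Polar Transform under Noise with Memory: Speed of Convergence and a Failure of Polarization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The polar transform of length $L$ is studied when its input bits are i.i.d. Bernoulli$(a)$ and the channel noise is stationary, with finite mutual information between past and future. Let $C\in(0,1)$ be the information rate under uniform inputs and let $h$ be the binary entropy. We prove that when $h(a)=C$, the average mutual information of the subchannels is at least $c/\sqrt{\log L}$ below $C$ for large $L$, where $c>0$ depends on the channel. If the noise is also absolutely regular, the average tends to $\min\{h(a),C\}$ for every $a$. If its mixing coefficients are $O(1/\sqrt{\log t})$, the gap is at most $(\log L)^{-1/2+o(1)}$, so the exponent of the lower bound is exact. We also construct an additive first-order Markov noise for which the subchannels polarize at $a=1/2$, while for every $a\in[0.498,1/2)$ a positive fraction of them stay away from both extremes.

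**Index Terms.** Channel polarization, noise with memory, non-uniform input, polynomial Freiman–Ruzsa theorem.

## I. Introduction

A polar encoder [1] multiplies a vector $U$ of length $L=2^l$ by a row-permuted Kronecker power of $F=\begin{pmatrix}1&0\\1&1\end{pmatrix}$ and transmits the result $X$. Revealing the bits of $U$ in order defines $L$ subchannels. For uniform $U$ and a memoryless channel, their average mutual information equals that of the channel, and almost all of them become either perfect or useless.

Both properties have asymptotic versions under memory. Şaşoğlu and Tal [3] proved polarization for $\psi$-mixing processes with $\psi_0<\infty$, and Shuval and Tal [4] proved fast polarization to both extremes for finite-state Markov models. Qi and Wang [2] studied continuous-valued Markov noise, with attention to the limit of the average mutual information and to the polarization rate. In these works, and in the scheme of Honda and Yamamoto [5] for asymmetric channels, the transmitted sequence $X$ is modeled as a stationary process.

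Qi and Wang also ask what happens when the bits of $U$ are independent but biased [2, Sec. V-A]. They point out that their proof breaks down and leave the case open. The sequence $X$ is then not stationary, and its two halves share an amount of information proportional to $L$. This paper determines how far their conclusions extend to that case.

Our main tool is the entropic polynomial Freiman–Ruzsa (PFR) theorem of Gowers, Green, Manners and Tao [6]. Abbe, Sandon, Shashkov and Viazovska [7] used it, together with affine symmetry, to analyze Reed–Muller codes on the binary symmetric channel, and theirs is the closest method to ours. That symmetry is absent here, and we minimize over subspaces instead. One of our estimates for sums of random vectors is of the type proved by Cohen and Zakharov [8] and by Park [9]; Appendix B identifies it.

The contributions are the following.

- **Theoretical aspects:** When $0<h(a)=C<1$, the gap to $C$ is $\Omega(1/\sqrt{\log L})$ for every stationary noise with finite past–future information (Theorem 1). Under a mild mixing rate, an upper bound with the same exponent holds for every $a$ (Theorem 2). Convergence to extremal subchannels can be destroyed by an arbitrarily small bias, even for first-order Markov noise (Theorem 3).
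- **Practical insights:** If the noise is also absolutely regular, the bare transform conveys $\min\{h(a),C\}$ bits per symbol in the limit, with no frozen set and no knowledge of the noise at the transmitter. At $h(a)=C$, however, a gap $\epsilon$ requires a block length $2^{\Omega(1/\epsilon^2)}$.

Section II fixes the model. Section III treats the average mutual information and Section IV the individual subchannels. Section V gives extensions and open questions, and Section VI concludes.

*Notations:* Logarithms are binary. Sums of binary vectors are taken over $\mathbb F_2$. We write $x_i^j=(x_i,\dots,x_j)$, $x_+=\max\{x,0\}$ and $F_L=F^{\otimes l}$. Relative entropy is denoted by $\mathrm{KL}$.

## II. Preliminaries

### A. Polar transform and settings

The noise $\{N_t\}$ is a stationary process on a standard Borel space, and $Y_t=f(X_t,N_t)$ for a measurable $f$. Additive noise is the case $f(x,n)=x+n$. We assume throughout that
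$$J\triangleq I(N_{-\infty}^0;N_1^\infty)<\infty .$$
For a first-order Markov process, $J=I(N_0;N_1)$. Let $\beta(t)$ be the total variation distance between the law of $(N_{-\infty}^0,N_{t+1}^\infty)$ and the product of its two marginals. The noise is *absolutely regular* if $\beta(t)\to0$.

Let $\bar X$ be an i.i.d. uniform input with output $\bar Y$, and put
$$C\triangleq1-H(\bar X_0\mid\bar X_{-\infty}^{-1},\bar Y_{-\infty}^{\infty}).$$
By Lemma 1 below, $C$ is the limiting average mutual information under uniform inputs, which is called the capacity in [2]. We do not use the closed form proposed there.

The source consists of i.i.d. pairs $(U_i,S_i)$, independent of the noise. Here $U_i$ is a bit and $S_i$ is side information at the receiver. Put $a=\Pr[U_1=1]$ and $R=H(U_1\mid S_1)$. The question of [2] concerns constant $S_i$, where $R=h(a)$. The channel input is $X=UG_L$, where $G_L=B_LF_L$ and $B_L$ is the bit-reversal permutation.

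**Definition 1.** *The subchannel informations and their average are*
$$I(W_L^{(i)})=I(U_i;Y_1^L,U_1^{i-1}\mid S_1^L),\qquad \mathcal I_L=\frac1L\sum_{i=1}^LI(W_L^{(i)})=\frac1LI(U;Y\mid S).$$

Permuting the source does not change $\mathcal I_L$. We therefore take $X=UF_L$ in the proofs of Theorems 1 and 2.

### B. Main problems

For uniform bits, $\mathcal I_L=C-O(1/L)$ by Lemma 1. For a general source, we ask whether $\mathcal I_L$ tends to $\min\{R,C\}$, and how quickly it can do so. We also ask whether almost every $I(W_L^{(i)})$ approaches one of its extreme values $0$ and $R$.

## III. Convergence of $\{\mathcal I_L\}$

### A. A lower bound on the gap

We begin with three facts about the channel.

**Lemma 1.**

*(a) The quantity $C_t=I(\bar X_1^t;\bar Y_1^t)$ satisfies $tC-J\le C_t\le tC$.*

*(b) Let $(X,\Omega)$ be independent of the noise, and partition the positions into $n$ intervals $P$. Then*
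$$I(X;Y\mid\Omega)\le nJ+\sum_PI(X_P;Y_P\mid\Omega).$$

*(c) If, in addition, $X_P$ is within total variation $\tau$ of uniform, then $I(X_P;Y_P\mid\Omega)\le|P|(C+3\sqrt\tau)$.*

*Proof.* For (b), fix the value of $\Omega$. We have
$$I(X;Y)\le\mathbb E\,\mathrm{KL}\Big(P_{Y|X}\Big\|\prod_PP_{Y_P}\Big)=\sum_PI(X_P;Y_P)+\mathbb E\,\mathrm{KL}\Big(P_{Y|X}\Big\|\prod_PP_{Y_P|X_P}\Big).$$
By data processing, the last term is at most $\mathrm{KL}(P_N\|\prod_PP_{N_P})\le nJ$.

For (a), write $t-C_t=\sum_sH(\bar X_s\mid\bar X_1^{s-1},\bar Y_1^t)$. Each term is at least $1-C$, and tends to $1-C$ as $s,t-s\to\infty$ by martingale convergence. Thus $C_t\le tC$ and $C_t/t\to C$. Part (b) gives $C_{nt}\le n(C_t+J)$, and we let $n\to\infty$.

For (c), the Markov chain $\Omega\to X_P\to Y_P$ lets us drop $\Omega$. Couple $X_P$ with $\bar X_P$, independently of the noise, so that they differ with probability $\tau'\le\tau$. Conditioning on whether they differ gives
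$$H(\bar X_P\mid\bar Y_P)\le H(X_P\mid Y_P)+\tau'|P|+h(\tau').$$
Now use (a) and $h(\tau')\le2\sqrt{\tau'}$. ∎

Next we show that the transform supplies its own dither. Cut $U$ and $X$ into $2^r$ blocks of length $M=2^{l-r}$, numbered $j=0,\dots,2^r-1$. Let $z(j)$ be the number of zeros among the $r$ binary digits of $j$. Write $i\succ j$ if $i\ne j$ and $i$ has a one wherever $j$ does. Then
$$X^j=U^jF_M+Q^j,\qquad Q^j=\Big(\sum_{i\succ j}U^i\Big)F_M.\tag{1}$$
The sum has $2^{z(j)}-1$ terms, each with $i>j$ and $z(i)<z(j)$. Call block $j$ *good* if $z(j)\ge l/12$.

**Lemma 2.** *Let $r\ge l/3$ and $1/l\le a\le1-1/l$, with $l$ larger than an absolute constant. At most a fraction $e^{-l/24}$ of the blocks are not good. For each good block, $Q^j$ and $X^j$ are within total variation $L^{-2}$ of uniform.*

*Proof.* Hoeffding's inequality bounds the fraction with $z(j)<r/4$ by $e^{-r/8}$. The coordinates of the sum in (1) are independent, and $F_M$ is invertible. Hence the distance of $Q^j$ from uniform is at most $M|1-2a|^{2^{z(j)}-1}\le L^{-2}$. Adding the independent vector $U^jF_M$ cannot increase it. ∎

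For a fixed $q\in\mathbb F_2^M$, let $\iota_M(q)\in[0,M]$ be the value of $I(U_1^M;Y_1^M\mid S_1^M)$ when the input is $U_1^MF_M+q$. Let $\bar\iota_M$ be its average over uniform $q$.

**Theorem 1.** *Suppose that $J<\infty$, that $R=C$, and that $\log P(U_1\mid S_1)$ has positive variance. There is $c>0$, depending on the source and the channel, such that for all large $L$,*
$$C-\mathcal I_L\ge\frac{c}{\sqrt{\log L}}.$$
*In particular, this holds for Bernoulli$(a)$ bits with $h(a)=C\in(0,1)$.*

*Proof.* See Appendix A. ∎

**Remark 1:** The loss occurs in the blocks with $z(j)=\lfloor r/2\rfloor$. Blocks with fewer zeros are limited by the source entropy, and blocks with more zeros by the channel. Each middle block falls short of both limits, and the middle blocks make up a fraction of order $1/\sqrt l$.

### B. A matching upper bound

In this subsection and in Appendices B and C, every random vector $Z$ lies in a finite vector space over $\mathbb F_2$ and carries side information $\omega$. Entropies are conditioned on the side information of all vectors involved. Independence and copying include the side information, and a prime denotes an independent copy. We write $(Z\mid T)$ for $Z$ with $T$ added to its side information.

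For a subspace $V$, let $Z/V$ be the image of $Z$ in the quotient, and let $\mathsf u_V$ be an independent uniform element of $V$. Let $Z_{\langle V\rangle}$ be $(Z\mid Z/V)$, translated into $V$ by a coset representative. Then
$$H(Z)=H(Z/V)+H(Z_{\langle V\rangle}),\qquad H(Z+\mathsf u_V)=\dim V+H(Z/V).$$

For independent $Z$ and $D$, put $\Gamma_Z(D)=H(Z+D)-H(Z)=I(D;Z+D)$. Giving $D$ more side information cannot increase this quantity. For a further independent $T$, data processing gives
$$\Gamma_{Z+T}(D)\le\Gamma_Z(D).\tag{2}$$
It follows that $\Gamma_Z$ is subadditive on independent sums and that $V\mapsto H(Z+\mathsf u_V)$ is submodular.

**Definition 2.** *A vector $Z$ is $\lambda$-rich if $H(Z/V)\ge\lambda\operatorname{codim}V$ for every subspace $V$. It is flat if, given $\omega$, it is uniform on a coset of a subspace, which may depend on $\omega$.*

Richness is preserved by quotients and by invertible linear maps. Flatness is preserved by independent concatenation, by linear maps, and by conditioning on linear images.

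**Lemma 3.**

*(a) If $H(Z_t\mid Z_1^{t-1})\ge\lambda$ for every coordinate $t$, then $Z$ is $\lambda$-rich.*

*(b) Let $A,B\in\mathbb F_2^d$ be independent, and $\lambda_A$-rich and $\lambda_B$-rich respectively. Let $\mathcal K$ be a subspace of $\mathbb F_2^d\times\mathbb F_2^d$ whose first projection has dimension $p$. Then*
$$H((A,B)/\mathcal K)\ge\lambda_A(d-p)+\lambda_B(d-\dim\mathcal K+p).$$

*Proof.* For (a), choose a basis of $V^\perp$ whose last nonzero positions $t_1<t_2<\cdots$ are distinct. Given the earlier parity checks, the $i$th has entropy at least $H(Z_{t_i}\mid Z_1^{t_i-1})\ge\lambda$.

For (b), $(A,B)/\mathcal K$ determines $A$ modulo the first projection. Given $A$, it determines $B$ modulo $\{b:(0,b)\in\mathcal K\}$, a subspace of dimension $\dim\mathcal K-p$. Apply the chain rule. ∎

The next lemma is where PFR enters.

**Lemma 4.** *There is a universal function $\Lambda_0(\mu)=\mu^{-o(1)}$, as $\mu\to0$, with the following property. If $0<\mu\le1/2$, $\mu/2\le\lambda\le1/2$ and $Z$ is $\lambda$-rich, then for some $1\le k\le\Lambda_0(\mu)/\lambda$ the sum of $k$ independent copies of $Z$ is $(1-\mu/2)$-rich.*

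*Proof.* See Appendix B. ∎

It implies that a noise through which every linear code conveys information also passes information from any input of substantial entropy.

**Lemma 5.** *Let $Z,D$ be independent vectors in a space of dimension at most $d$, and let $0<\mu\le1/2$. Suppose that $\Gamma_Z(D)\le\epsilon$ and that $\Gamma_Z(\mathsf u_V)\ge\mu\dim V-\epsilon$ for every $V$. Then*
$$H(D)\le\mu d+\Lambda(\mu)\epsilon/\mu,$$
*where $\Lambda(\mu)=\mu^{-o(1)}$ is universal and at least $2$. If $D$ is flat, $\Lambda(\mu)$ can be replaced by $2$.*

*Proof.* For flat $D$, averaging the hypothesis over its subspace gives $\epsilon\ge\Gamma_Z(D)\ge\mu H(D)-\epsilon$.

In general, put $q=\lceil\log(1/\mu)\rceil$ and
$$p(\lambda)=\min_V\,[H(D/V)+\lambda\dim V],$$
with minimizer $V_\lambda$. We have $p(1)=H(D)$, $p(2^{-q})\le\mu d$ and $p(2\lambda)\le p(\lambda)+\lambda\dim V_\lambda$. So for some $\lambda\in\{2^{-q},\dots,2^{-1}\}$, the subspace $V=V_\lambda$ satisfies
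$$H(D)\le\mu d+q\lambda\dim V.$$

Comparing $V$ with its subspaces shows that $D_{\langle V\rangle}$ is $\lambda$-rich in $V$. Let $T$ be the sum of $k$ copies of it provided by Lemma 4. Then $\Gamma_Z(T)\le k\epsilon$. Since $T\in V$, inequality (2) gives
$$\mu\dim V-\epsilon\le\Gamma_Z(\mathsf u_V)\le\Gamma_Z(T)+\dim V-H(T)\le k\epsilon+\tfrac\mu2\dim V.$$
Thus $\lambda\dim V\le4\Lambda_0(\mu)\epsilon/\mu$. Take $\Lambda=\max\{2,4q\Lambda_0\}$. ∎

**Proposition 1.** *Let $A_1,\dots,A_{2^n}$ be copies of a $\lambda_A$-rich vector in $\mathbb F_2^K$, and $B_1,\dots,B_{2^n}$ copies of a $\lambda_B$-rich one, all independent. Let $n\ge4$ and $\Sigma=(A_1,\dots,A_{2^n})(F^{\otimes n}\otimes I_K)+(B_1,\dots,B_{2^n})$. Then*
$$\frac{H(\Sigma)}{2^nK}\ge\min\{1,\lambda_A+\lambda_B\}-\frac{11\Lambda(n^{-1/2})}{\sqrt n}.$$
*If both vectors are flat, the last term can be replaced by $22/\sqrt n$.*

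*Proof.* See Appendix C. ∎

The error does not depend on $K$. We can therefore take $K$ much longer than the memory of the noise.

**Theorem 2.** *There is a universal sequence $\eta_l=l^{-1/2+o(1)}$ such that, for every i.i.d. source and every stationary noise with $J<\infty$,*
$$\big|\mathcal I_L-\min\{R,C\}\big|\le\eta_l+\beta(\lceil L^{1/4}\rceil)+2JL^{-1/3}.$$
*One can take $\eta_l=O(l^{-1/2})$ in the erasure case. This is the case in which $U_i$ is uniform, $S_i$ is its output from a binary erasure channel, and $N_t$ decides whether $X_t$ is erased or received intact.*

*Proof.* See Appendix D. ∎

**Corollary 1.** *If $J<\infty$ and the noise is absolutely regular, then $\mathcal I_L\to\min\{R,C\}$. If the hypotheses of Theorem 1 hold and $\beta(t)=O(1/\sqrt{\log t})$, then*
$$C-\mathcal I_L=(\log L)^{-1/2+o(1)}.$$
*In the erasure case this gap is $\Theta(1/\sqrt{\log L})$.*

**Example 1.** *Suppose that an irreducible aperiodic finite-state chain selects a memoryless channel at each time, as in the Gilbert–Elliott model. Let $N_t$ consist of the state and an independent random seed. Then $J<\infty$ and $\beta$ decays exponentially. If $0<C<1$, Bernoulli bits with $h(a)=C$ have a gap of $(\log L)^{-1/2+o(1)}$, whereas uniform bits have a gap of $O(1/L)$.*

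## IV. Characteristics of the Subchannels

In this section there is no side information, so $0\le I(W_L^{(i)})\le h(a)$.

### A. Sources with $h(a)\le C$

Corollary 1 and Markov's inequality settle this range.

**Corollary 2.** *Let the noise be absolutely regular with $J<\infty$, and let $h(a)\le C$. For every $\epsilon>0$, all but $o(L)$ indices satisfy $I(W_L^{(i)})>h(a)-\epsilon$.*

### B. Failure of polarization

For $h(a)>C$, the natural extension of the polarization statement in [2] would have a fraction $C/h(a)$ of perfect subchannels and the rest useless. This extension is false.

**Example 2.** *Let $Y_t=X_t+N_t$, with addition over the reals. The noise is the stationary first-order Markov chain on the thirteen values*
$$\{0\}\cup\{3j+\xi:1\le j\le6,\ \xi\in\{0,1\}\}.$$
*From $0$ it moves to $0$, $3$ or $4$ with probabilities $1/2$, $1/4$ and $1/4$. From $3j+\xi$ it moves to $3(j+1)+\xi$ if $j<6$, and to $0$ if $j=6$.*

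The noise thus consists of bursts of length six, each with a common offset $\xi$. The chain is irreducible and aperiodic, so the subchannels polarize when $a=1/2$ [3], [4].

**Theorem 3.** *Consider Example 2 with $0.498\le a<1/2$, and put $\delta=h(2a(1-a))-h(a)>0$. For every $L\ge8$, at least $L/16000-4/\delta$ indices satisfy*
$$\frac\delta2\le I(W_L^{(i)})\le h(a)-\frac1{2000}.$$

*Proof.* See Appendix E. ∎

**Remark 2:** For $L/8<i\le L/4$, the receiver essentially learns $U_i\oplus U_{i+L/8}$, but for a positive fraction of these indices it cannot determine $U_i$. The sum of two fair bits says nothing about either one. The sum of two biased bits reveals a fixed amount, which further polarization steps do not remove.

## V. Extensions and Future Directions

### A. General cases

*1) Randomly chosen frozen sets:* Let the bits be uniform, and reveal each one independently with probability $1-R$. This is a polar code with a random frozen set. Under absolutely regular noise with $J<\infty$ and $R\le C$, Corollary 1 gives $H(U\mid Y,S)=o(L)$. By Markov's inequality, a list of $2^{o(L)}$ most likely messages then contains the true one with probability tending to one.

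*2) Random submatrices:* Keep each row and each column of $F_L$ independently with a fixed probability $p\in(0,1)$. The expected rank of the submatrix is $L\mathcal I_L$ for the memoryless erasure case with $R=C=p$. It therefore equals $pL-\Theta(L/\sqrt{\log L})$.

*3) Ergodic noise:* Ergodicity cannot replace absolute regularity in Corollary 1. Let the noise erase either all odd or all even positions, each with probability $1/2$. Then $J=1$ and $C=1/2$. The receiver learns either the second half of $U$ or the sum of its two halves. For $0<a<1/2$ and $L\ge2$, this gives
$$\mathcal I_L=\tfrac14\big[h(a)+h(2a(1-a))\big]<\min\{h(a),C\}.$$

### B. Future research directions

We do not know whether the $o(1)$ in Theorem 2 can be removed beyond the erasure case. Example 2 relies on memory, and polarization over memoryless channels with $h(a)>C$ remains open. Our results concern mutual information and provide no efficient decoder.

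## VI. Conclusion

For absolutely regular noise with finite past–future information, the average mutual information under biased inputs converges to $\min\{h(a),C\}$. When $h(a)=C\in(0,1)$, the gap is at least of order $1/\sqrt{\log L}$, and this exponent is attained under a mild mixing rate. Polarization to two extremes does not extend to biased inputs in general, even under first-order Markov noise.

## Appendix A: Proof of Theorem 1

*Step 1: the loss in one block.* We show that $\kappa_M=MR-\bar\iota_M$ tends to infinity.

Work at length $M$ with an independent uniform dither $Q$. The input $\bar X=UF_M+Q$ is uniform, $(\bar X,Y)$ is independent of $(U,S)$, and $\kappa_M=H(U\mid S,Q,Y)$. Bayes' rule gives
$$-\log P(U\mid S,Q,Y)=T_1-T_2+T_3,$$
where
$$T_1=-\log P(U\mid S),\quad T_2=\log\big(2^MP(\bar X\mid Y)\big),\quad T_3=\log\big(2^MP(Q\mid S,Y)\big).$$
The left side is nonnegative, so it is at least $(T_1-T_2)_+-(-T_3)_+$.

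Since $\Pr[T_3<-t]\le2^{-t}$, we have $\mathbb E(-T_3)_+\le2$. Also, $T_2$ is independent of $T_1$ and has mean $C_M\le MC=MR$. Jensen's inequality gives
$$\kappa_M\ge\mathbb E(T_1-MR)_+-2.$$
The variable $T_1$ is a sum of $M$ i.i.d. terms with mean $R$ and finite positive variance. By the central limit theorem, $\kappa_M\to\infty$. Fix a power of two $M$ with $\kappa_M\ge3J+2$.

*Step 2: the middle layer.* Use (1) with this $M$ and with $l$ large, and put $k=\lfloor r/2\rfloor$. Call a block low, middle or high according as $z(j)<k$, $z(j)=k$ or $z(j)>k$. The number of middle blocks is
$$b=\binom rk\ge\frac{L}{2M\sqrt l}.$$

The sequence $z(j)$ starts at $r$, ends at $0$, and satisfies $z(j+1)\ge z(j)-1$. Hence every maximal run of high blocks is followed by a middle block, and every maximal run of low blocks is preceded by one. These runs and the individual middle blocks partition the positions into at most $3b$ intervals.

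Refine this partition at the boundaries of the long blocks obtained by taking $\lceil l/3\rceil$ in place of $r$. This adds $O(L^{1/3})$ intervals and cuts no middle block.

Let $\Omega$ consist of $S$ and the low blocks of $U$. We bound $I(X_P;Y_P\mid\Omega)$ for each interval $P$.

- If $P$ is low, then $\Omega$ determines $X_P$, and the term is zero.
- If $P$ is the middle block $j$, then $\Omega$ determines $Q^j$. The term equals $\mathbb E\,\iota_M(Q^j)$, which is at most $MR-\kappa_M+1$ by Lemma 2.
- If $P$ is high and lies in a good long block, the term is at most $|P|(C+3/L)$ by Lemmas 1 and 2. The other high intervals contribute at most their total length, which is at most $Le^{-l/24}$.

Now $I(U;Y\mid S)\le H(U^{\rm low}\mid S)+I(X;Y\mid\Omega)$, and the first term is $R$ per low position. Lemma 1(b) and $R=C$ give
$$L\mathcal I_L\le LC-b(\kappa_M-1-3J)+O(Le^{-l/24})\le LC-b+O(Le^{-l/24}).$$
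The theorem follows with $c=1/(4M)$. ∎

## Appendix B: Proof of Lemma 4

For vectors without side information, the Ruzsa distance is $\mathrm d[A;B]=H(\tilde A+\tilde B)-\frac12H(A)-\frac12H(B)$, where $\tilde A,\tilde B$ are independent copies of $A,B$. We have
$$2\mathrm d[Z;\mathsf u_V]=\Gamma_Z(\mathsf u_V)+H(Z/V)=\dim V+2H(Z/V)-H(Z).\tag{B.1}$$
We use three known results.

- **PFR** [6, Theorem 1.8]. For any $A,B$ without side information, some subspace $V$ satisfies $\mathrm d[A;\mathsf u_V]+\mathrm d[B;\mathsf u_V]\le11\,\mathrm d[A;B]$.
- **Conditional PFR** [7, Corollary 5.5]. For $Z$ with side information $\omega$, some $V$ not depending on $\omega$ satisfies $\mathbb E_\omega\,\mathrm d[(Z\mid\omega);\mathsf u_V]\le7(H(Z+Z')-H(Z))$.
- **Entropic Balog–Szemerédi–Gowers lemma** [6, Lemma A.2]. For jointly distributed $A,B$, the average of $\mathrm d[(A\mid A+B=x);(B\mid A+B=x)]$ over $x$ is at most $3I(A;B)+2H(A+B)-H(A)-H(B)$.

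Let $\Delta(Z)$ be the dimension of the ambient space minus $H(Z)$. Put $Z^-=Z+Z'$ and $Z^+=(Z\mid Z+Z')$, and let $Z_1,Z_2,\dots$ be independent copies of $Z$. We run one argument under two readings of the notation.

| | Sparse reading | Dense reading |
|---|---|---|
| mass $m(Z)$ | $H(Z)$ | $\Delta(Z)$ |
| light child $Z^\circ$ | $Z^+$ | $Z^-$ |
| heavy child $Z^\bullet$ | $Z^-$ | $Z^+$ |
| $Z^{[k]}$ | $Z_1+\dots+Z_k$ | $(Z_1\mid Z_1+Z_2,\dots,Z_1+Z_k)$ |
| $Z$ is $\rho$-thin if, for all $V$ | $H(Z_{\langle V\rangle})\le\rho\dim V$ | $\Delta(Z/V)\le\rho\operatorname{codim}V$ |

The sparse reading yields an estimate of the type in [8], [9], and we claim no novelty for it. We need the dense reading as well. Step 1 adapts the endgame of [6].

In both readings, $m(Z^\circ)+m(Z^\bullet)=2m(Z)$ and $m(Z^\circ)\le m(Z)$. Thinness has the following inheritance properties.

- If $Z^{[k]}$ is $\rho$-thin, so is $Z^{[k']}$ for $k'\le k$, because conditioning reduces entropy.
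- If $Z^{[2k]}$ is $\rho$-thin, so is $(Z^\bullet)^{[k]}$, because the two coincide.
- If $Z^{[k]}$ is $\rho$-thin, so is $(Z^\circ)^{[k]}$. In the sparse reading, it is $Z^{[k]}$ with more side information. In the dense reading, revealing the second summand of each copy of $Z^-$ turns it into a translate of $Z^{[k]}$.

*Step 1: two levels of descendants.* Put
$$s=m(Z^\circ),\qquad t=m(Z^{\circ\circ}),\qquad \gamma=H(Z^{-+})-H(Z^{+-}).$$
In both readings,
$$m(Z^{\bullet\circ})=m(Z^{\circ\bullet})+\gamma=2s-t+\gamma.\tag{B.2}$$
We claim that if $Z^\circ$ is $\rho$-thin and $\rho\le1$, then
$$t\le2\rho s+34\gamma.\tag{B.3}$$

Let $E=Z_1+Z_2+Z_3+Z_4$. Then $Z^{-+}=(Z_1+Z_2\mid E)$ and $Z^{+-}=(Z_1+Z_2\mid Z_1+Z_3,E)$. Thus $\gamma=I(Z_1+Z_2;Z_1+Z_3\mid E)\ge0$.

Apply the Balog–Szemerédi–Gowers lemma to $Z_1+Z_2$ and $Z_2+Z_3$, given $E$ and all side information. By symmetry, the average of its bound is $3\gamma$. Given their sum $Z_1+Z_3$, these two vectors are translates of each other. Hence the conditional laws of $T=Z^{+-}$ have average self-distance at most $3\gamma$.

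Apply PFR to each of these laws and use (B.1). We obtain a subspace $V$, depending on the side information of $T$, such that
$$\Gamma_T(\mathsf u_V)+H(T/V)\le33\gamma.\tag{B.4}$$
Here, and in the rest of this step, expressions involving $V$ are averaged over that side information. Let $D$ be a copy of $Z^\circ$ independent of $T$.

In the sparse reading, $T$ is a sum of two copies of $D$. Therefore
$$t=H(D\mid D+D')\le H(D\mid D+T)\le H(T/V)+H(D_{\langle V\rangle})\le H(T/V)+\rho\dim V.$$
Also $\dim V\le H(T)+\Gamma_T(\mathsf u_V)$ and $H(T)\le2s$. With (B.4), this gives (B.3).

In the dense reading, $T$ is a copy of $D$ with more side information. By (2),
$$t\le\Delta(D+T)\le\Delta(D+T+\mathsf u_V)+\Gamma_T(\mathsf u_V)\le\rho\operatorname{codim}V+\Gamma_T(\mathsf u_V).$$
Also $\operatorname{codim}V\le\Delta(T)+H(T/V)$, and $\Delta(T)\le2s+\gamma$ by (B.2). Again (B.3) follows.

*Step 2: thin vectors have a light child of small mass.* Put $c_j=136/(136+j)$. Fix an integer $n\ge0$ and let $\rho=c_n/4$. We claim that for $0\le j\le n$,
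$$Z^{[2^j]}\text{ is }\rho\text{-thin}\quad\Longrightarrow\quad m(Z^\circ)\le c_j\,m(Z).\tag{B.5}$$
The case $j=0$ is immediate. Suppose that (B.5) holds for some $j<n$ and that $Z^{[2^{j+1}]}$ is $\rho$-thin. Applying (B.5) to both children gives $t\le c_js$ and $m(Z^{\bullet\circ})\le c_j(2m(Z)-s)$. By (B.2), (B.3) and $\rho\le c_j/4$,
$$c_j(2m(Z)-s)\ge2s-\tfrac{33}{34}t-\tfrac{\rho}{17}s\ge\big(2-\tfrac{67}{68}c_j\big)s.$$
Hence $s\le c_jm(Z)/(1+c_j/136)=c_{j+1}m(Z)$.

*Step 3: one doubling.* Let $Z$ be $\lambda$-rich in dimension $d$. Put $k=2^n$ and $\theta=1-\lambda$. We prove three bounds:
$$H(Z+Z')\ge(2-c_n)(1-2k\lambda/\rho)\,\lambda d,\tag{B.6}$$
$$\Delta(Z+Z')\le(c_n+k\theta/\rho)\,\theta d,\tag{B.7}$$
$$H(Z+Z')\ge\tfrac1{14}\big(13\lambda+\min\{1,2\lambda\}\big)d.\tag{B.8}$$

For (B.6), use the sparse reading. We may assume that $H(Z)\le2\lambda d$. Choose $V$ to maximize $H((Z^{[k]})_{\langle V\rangle})-\rho\dim V$. Comparison with the zero subspace gives $\rho\dim V\le2k\lambda d$. Comparison with the subspaces containing $V$ shows that $Z^{[k]}/V=(Z/V)^{[k]}$ is $\rho$-thin. By (B.5),
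$$H(Z+Z')\ge H((Z+Z')/V)\ge(2-c_n)H(Z/V)\ge(2-c_n)\lambda(d-\dim V).$$

For (B.7), use the dense reading. Choose $V$ to maximize $\Delta(Z^{[k]}/V)-\rho\operatorname{codim}V$. Comparison with the whole space gives $\rho\operatorname{codim}V\le\Delta(Z^{[k]})\le k\Delta(Z)\le k\theta d$. Comparison with the subspaces of $V$ shows that $(Z^{[k]})_{\langle V\rangle}=(Z_{\langle V\rangle})^{[k]}$ is $\rho$-thin. The chain rule and (B.5) give
$$\Delta(Z+Z')\le\Delta(Z/V)+\Delta(Z_{\langle V\rangle}+Z'_{\langle V\rangle})\le\theta\operatorname{codim}V+c_n\theta d.$$

For (B.8), conditional PFR and (B.1) provide $V$ with
$$14\big(H(Z+Z')-H(Z)\big)\ge\dim V+2H(Z/V)-H(Z)\ge\min\{1,2\lambda\}d-H(Z).$$
Rearrange and use $H(Z)\ge\lambda d$.

Every quotient of $Z$ is $\lambda$-rich. The three bounds therefore apply to all quotients, and so they bound the richness of $Z+Z'$.

*Step 4: iteration.* Fix $\zeta\in(0,1)$. Choose $n$ large and then $\theta_0<1/2$ small, both depending only on $\zeta$. By (B.6), each doubling multiplies the richness by at least $2^{1/(1+\zeta)}$ while it is at most $\theta_0$. By (B.8), a further $O_\zeta(1)$ doublings raise it to $1-\theta_0$. By (B.7), each later doubling divides its distance from $1$ by at least $2^{1/\zeta}$.

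Richness $1-\mu/2$ is thus reached with $O_\zeta(\lambda^{-1-\zeta}\mu^{-\zeta})=O_\zeta(\mu^{-2\zeta}/\lambda)$ summands. Since $\zeta$ is arbitrary, the lemma follows. ∎

## Appendix C: Proof of Proposition 1

Put $\sigma=\min\{1,\lambda_A+\lambda_B\}$, $\mu=n^{-1/2}$ and $\Lambda=\Lambda(\mu)$, or $\Lambda=2$ in the flat case. For $Z$ in dimension $d$, define
$$\Psi_Z(V)=H(Z+\mathsf u_V)-\mu\Big(\dim V+\frac{(\dim V)^2}{d}\Big),\qquad\Phi(Z)=\min_V\Psi_Z(V).$$
Then $-2\mu d\le\Phi(Z)\le H(Z)$.

Consider one of the $n$ levels of the transform. Write $A,B\in\mathbb F_2^d$ for the two summands at that level, and $\Sigma=A+B$. By Lemma 3(b) and the invertibility of the transform, they are $\lambda_A$-rich and $\lambda_B$-rich. Up to the order of its halves, the sum at the next level is
$$\hat\Sigma=(\Sigma,\ \Sigma'+A).$$
Write $\Psi=\Psi_\Sigma$, $\Phi=\Phi(\Sigma)$ and $\epsilon=\Phi(\hat\Sigma)-2\Phi$.

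*Step 1: splitting a minimizer.* A minimizer of $\Psi_{\hat\Sigma}$, like any subspace of the product, has the form
$$\{(v,\varphi v+w):v\in V_1,\ w\in V_2\}$$
for subspaces $V_1,V_2$ and a linear map $\varphi$ on $\mathbb F_2^d$. Put $v_i=\dim V_i$. The image of $\hat\Sigma$ in the quotient is equivalent to the pair $\big(\Sigma/V_1,\ (\Sigma'+A+\varphi\Sigma)/V_2\big)$.

Define the independent vectors
$$Z=\Sigma'/V_2,\qquad D=\big((A+\varphi\Sigma)/V_2\ \big|\ \Sigma/V_1\big).$$
The chain rule gives
$$\epsilon=[\Psi(V_1)-\Phi]+[\Psi(V_2)-\Phi]+\frac{\mu(v_1-v_2)^2}{2d}+\Gamma_Z(D).\tag{C.1}$$
All four terms are nonnegative.

*Step 2: the two subspaces are close.* Put $s_i=v_i-\dim(V_1\cap V_2)$. Submodularity and the quadratic term in $\Psi$ give
$$\Psi(V_1)+\Psi(V_2)\ge\Psi(V_1+V_2)+\Psi(V_1\cap V_2)+\frac{2\mu s_1s_2}d\ge2\Phi+\frac{2\mu s_1s_2}d.$$
Since $v_1-v_2=s_1-s_2$, equation (C.1) implies
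$$\mu(s_1+s_2)^2\le2d\epsilon.\tag{C.2}$$

*Step 3: $D$ has small entropy.* For every $V\supseteq V_2$, we have $\Psi(V)\ge\Phi\ge\Psi(V_2)-\epsilon$. Hence $\Gamma_Z(\mathsf u_{V/V_2})\ge\mu\dim(V/V_2)-\epsilon$. Also $\Gamma_Z(D)\le\epsilon$, and $D$ is flat in the flat case. Lemma 5 gives
$$H(D)\le\mu d+\Lambda\epsilon/\mu.\tag{C.3}$$

*Step 4: using richness.* We have $H(\Sigma/V_1)+H(D)=H((A,B)/\mathcal K)$, where
$$\mathcal K=\{(\varphi v+w,\ v+\varphi v+w):v\in V_1,\ w\in V_2\},\qquad\dim\mathcal K=v_1+v_2.$$
The two projections of $\mathcal K$ both contain $V_2$, and they become equal when $V_1$ is added to each. Their dimensions therefore differ by at most $s_1$. Apply Lemma 3(b) in both orders and average:
$$H(\Sigma/V_1)+H(D)\ge\sigma\Big(d-\frac{v_1+v_2}2\Big)-\frac{s_1}2.$$
It follows that
$$\Phi\ge\Psi(V_1)-\epsilon\ge\sigma d-\frac{s_2}2-H(D)-2\mu d-\epsilon.\tag{C.4}$$

*Step 5: iteration.* At level $j$, put $x_j=\sigma-3\mu-\Phi/d\le1$. Then $x_j-x_{j+1}=\epsilon/(2d)\ge0$. With $y=(x_j-x_{j+1})/\mu$, inequalities (C.2)–(C.4) give
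$$x_j\le\sqrt y+4\Lambda y.$$
If $x_j>0$, this forces $y\ge x_j^2/(8\Lambda)$. While the terms remain positive, we thus have $1/x_{j+1}\ge1/x_j+\mu/(8\Lambda)$. Hence $x_n\le8\Lambda/(\mu n)$. At the last level,
$$\frac{H(\Sigma)}d\ge\frac{\Phi}d\ge\sigma-3\mu-\frac{8\Lambda}{\mu n}\ge\sigma-\frac{11\Lambda}{\sqrt n}.$$
This proves the proposition. ∎

## Appendix D: Proof of Theorem 2

We may assume that $l$ exceeds an absolute constant. If $\min\{a,1-a\}<1/l$, both $\mathcal I_L$ and $\min\{R,C\}$ lie in $[0,h(1/l)]$, which suffices. Otherwise put
$$n=\lfloor l/3\rfloor,\qquad K=2^n,\qquad M=K^2,\qquad g=\lceil L^{1/4}\rceil<K,$$
and use the blocks of length $M$ in (1). Lemma 2 applies to them.

*Step 1: reduction to one dithered block.* Clearly $\mathcal I_L\le R$. Lemmas 1 and 2 give
$$\mathcal I_L\le C+3/L+e^{-l/24}+J/M.$$
In the other direction, apply the chain rule in decreasing order of $j$ and discard the outputs outside block $j$:
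$$I(U;Y\mid S)\ge\sum_jI\big(U^j;Y^j\mid S,(U^i)_{i>j}\big)=\sum_j\mathbb E\,\iota_M(Q^j).$$
By Lemma 2,
$$\mathcal I_L\ge\bar\iota_M/M-L^{-2}-e^{-l/24}.\tag{D.1}$$
From now on we work at length $M$, with an independent uniform dither $Q$ and input $\bar X=UF_M+Q$.

*Step 2: making the noise independent.* Cut the block into $K$ pieces of length $K$, and discard the last $g$ outputs of each. We use Berbee's coupling lemma [10] in the following form. On an enlarged probability space, there are independent segments $N^*_1,\dots,N^*_K$, each having the law of the corresponding retained noise segment and differing from it with probability at most $\beta(g)$.

Construct this coupling independently of $(U,S,Q)$. Let $Y^*$ be the resulting output and $\Theta$ the set of pieces where the segments differ. Then $H(\Theta)\le K$ and $\mathbb E|\Theta|\le K\beta(g)$.

Condition on $(S,Q)$ throughout this step. We have
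$$\bar\iota_M\ge I(U;Y^*_{\Theta^c}\mid\Theta)-H(\Theta).$$
Since $\Theta$ is independent of $U$, and $Y^*_\Theta$ is a function of $(N^*_\Theta,\bar X_\Theta)$, we also have
$$I(U;Y^*)\le I(U;Y^*_{\Theta^c}\mid\Theta)+I(N^*_{\Theta^c};N^*_\Theta\mid\Theta)+K\,\mathbb E|\Theta|.$$
The law of $N^*$ is a product over the pieces. The middle term is therefore at most $\mathbb E\,\mathrm{KL}(P_{N^*|\Theta}\|P_{N^*})\le H(\Theta)$. Restoring the conditioning,
$$\bar\iota_M\ge I(U;Y^*\mid S,Q)-M\beta(g)-2K.\tag{D.2}$$

*Step 3: applying Proposition 1.* Both $Q$ and $(\bar X,Y^*)$ are separately independent of $(U,S)$. Hence
$$I(U;Y^*\mid S,Q)=I(U;Q\mid S,Y^*)=H(UF_M+\bar X\mid S,Y^*)-H(\bar X\mid Y^*).\tag{D.3}$$

Let $A=U_1^KF_K$ with side information $S_1^K$. Let $B=\bar X_1^K$, with the $K-g$ outputs of $Y^*$ in the first piece as side information. By Lemma 3(a), $A$ is $R$-rich. By the same lemma and the definition of $C$, $B$ is $(1-C)$-rich. Both are flat in the erasure case.

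The $K=2^n$ pieces give independent copies of $A$ and $B$, and $F_M=F^{\otimes n}\otimes F_K$. Proposition 1 thus bounds the first entropy in (D.3). By Lemma 1(a), the second is
$$K(K-C_{K-g})\le M(1-C)+K(g+J).$$
Consequently,
$$\frac{I(U;Y^*\mid S,Q)}M\ge\min\{R,C\}-\frac{11\Lambda(n^{-1/2})}{\sqrt n}-\frac{g+J}K,$$
with $\Lambda$ replaced by $2$ in the erasure case. Combine this with (D.1), (D.2) and $K\ge L^{1/3}/2$. ∎

## Appendix E: Proof of Theorem 3

*Step 1: three segments of $U$.* The matrix $G_L$ is its own inverse. Its recursion [1] gives
$$U=\big((X_{\rm odd}\oplus X_{\rm even})G_{L/2},\ X_{\rm even}G_{L/2}\big).$$
Cut $U$ into eight consecutive segments $U^{(1)},\dots,U^{(8)}$ of equal length. Cut $X$ into consecutive octets, and in each octet $(x_1,\dots,x_8)$ put $p_k=x_{2k-1}\oplus x_{2k}$. By three applications of the recursion, $U^{(1)}$, $U^{(2)}$ and $U^{(3)}$ are obtained by applying $G_{L/8}$ to the sequences, over the octets, of
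$$p_1\oplus p_2\oplus p_3\oplus p_4,\qquad p_3\oplus p_4,\qquad p_2\oplus p_4,$$
respectively. Thus $U^{(1)}$ is equivalent to the octet parities, and $T=U^{(2)}\oplus U^{(3)}$ is equivalent to the bits $p_2\oplus p_3$.

*Step 2: $T$ is almost determined.* The values $\lfloor Y_t/3\rfloor$ locate all bursts. Two inputs compatible with the same output differ by complementing some whole bursts. Reveal the offsets of the at most two bursts cut by the ends of the block. The effect of complementing any other burst depends on its starting position within its octet.

- An odd start changes no $p_k$.
- A start at position $2$ changes $p_1$ and $p_4$ of that octet. It changes $p_3\oplus p_4$ but preserves $U^{(1)}$ and $T$.
- A start at position $4$, $6$ or $8$ changes the parities of that octet and the next.

Distinct bursts of the third kind cross distinct octet boundaries. If any are complemented, the parity of the octet in which the first of them starts is changed. So $Y$, $U^{(1)}$ and the two revealed offsets determine $T$, and
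$$H(T\mid U^{(1)},Y)\le2.$$

For $L/8<i\le L/4$, put $H_i=H(U_i\mid U_1^{i-1},Y)$ and $\epsilon_i=I(U_i;T\mid U_1^{i-1},Y)$. Then $\sum_i\epsilon_i\le2$, and
$$H_i\le H(U_i\mid U_i\oplus U_{i+L/8})+\epsilon_i=h(a)-\delta+\epsilon_i.$$
Since $I(W_L^{(i)})=h(a)-H_i$, all but at most $4/\delta$ of these indices have $I(W_L^{(i)})\ge\delta/2$.

*Step 3: $U^{(2)}$ is not determined.* Let $P$ be the actual law of $(U,N)$, and $\bar P$ the law with uniform $U$. Then $\mathrm{KL}(P\|\bar P)=\theta L$, where
$$\theta=1-h(a)\le(1-2a)^2\le1.6\times10^{-5}.$$

Let $m$ be the number of bursts that start at position $2$ of an octet. A cycle of the chain has mean length $8$, so $\mathbb Em=L/64$. Let $k$ count those among them on which $X_t=1-\xi$ at all six positions. Equivalently, $Y_t\equiv1\pmod3$ throughout the burst, so $k$ is a function of $Y$.

Complementing the inputs and offsets of any subset of these $k$ bursts preserves $\bar P$, $Y$ and $U^{(1)}$. Distinct subsets give distinct values of $U^{(2)}$. Hence $\bar P(U^{(2)}\mid U^{(1)},Y)\le2^{-k}$. The chain rule and data processing for relative entropy give
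$$H(U^{(2)}\mid U^{(1)},Y)\ge\mathbb E_P\big[-\log\bar P(U^{(2)}\mid U^{(1)},Y)\big]-\theta L\ge\mathbb E_Pk-\theta L.$$

Under $\bar P$ and given the noise, $k$ is binomial with parameters $m$ and $1/64$, so $\mathbb E_{\bar P}[2^{-k}\mid N]=(127/128)^m$. Apply the variational inequality $\mathbb E_P\phi\le\mathrm{KL}(P\|\bar P)+\log\mathbb E_{\bar P}2^\phi$ with $\phi=-k$, conditionally on the noise. This yields $\mathbb E_Pk\ge\frac L{64}\log\frac{128}{127}-\theta L$. Therefore
$$\sum_{L/8<i\le L/4}H_i\ge\Big(\frac1{64}\log\frac{128}{127}-2\theta\Big)L\ge\frac L{8000}.$$
The sum has $L/8$ terms, each at most $1$. At least $L/16000$ of them are therefore at least $1/2000$. Removing the exceptions of Step 2 proves the theorem. ∎
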